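# Computational limits of heterogeneity-adaptive shrinkage in linear panel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneity-adaptive shrinkage pulls the regression estimates of $k$ groups toward a weighted centroid. Its mean squared error (MSE) guarantee concerns weights chosen by an oracle who knows the coefficients. We ask how closely a polynomial-time estimator can approach this oracle when errors are Gaussian with known variances. Let $t$ be the largest MSE of a group's maximum likelihood estimator, and let $v$ be the largest eigenvalue of the covariance matrices of these estimators. We construct a polynomial-time estimator whose MSE exceeds the oracle's by at most $t+C(\sqrt{kvt}+kv)$, for every design and all coefficients. If sparse parities with noise are hard to learn, the constant one in front of $t$ is optimal. Under that assumption, every polynomial-time estimator fails on some panels with one small group and many more covariates than groups: the oracle removes almost all of the error of maximum likelihood, while the estimator removes almost none. Exhaustive search comes within $o(t)$ of the oracle on the same panels. A smaller constant fraction of $t$ is lost even with standardized, nearly uncorrelated covariates.

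## 1 Introduction

How much the groups of a linear panel should borrow from one another is an old question in econometrics (Maddala et al., 1997; Baltagi et al., 2000). A modern answer is to specify a family of shrinkage estimators and try to imitate its best member, the oracle (Xie et al., 2012; Kwon, 2026). A richer family has a better oracle, but that oracle may be harder to imitate.

To fix ideas, let $\tilde\beta_j\in\mathbb R^p$ be the maximum likelihood estimator (MLE) of group $j$, with covariance matrix $V_j$. By penalizing the Kullback–Leibler divergence between each group and a centroid, Davis and Hector (2026) obtain the estimators

$$
\hat\beta_j(\pi)=(1-\pi_j)\tilde\beta_j+\pi_j\hat\theta(\pi),\qquad 
\hat\theta(\pi)=\Big(\sum_{l}\pi_lV_l^{-1}\Big)^{-1}\sum_{l}\pi_lV_l^{-1}\tilde\beta_l,
\tag{1}
$$

for $\pi\in[0,1]^k$. They prove that some $\pi$, depending on the unknown coefficients, always improves on the MLE. In practice they choose $\pi$ by numerically minimizing a modification of Stein's (1981) unbiased risk estimate (SURE). How much of the oracle's advantage a computable procedure can guarantee is left open.

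Earlier work treats the statistical side of this question. There are tractable estimators with risk guarantees for a target group (Green and Strawderman, 1991; Wang and Lin, 2026; Jing et al., 2026) or for suitably related groups (Duan and Wang, 2023). Chakraborty and Maity (2026) quantify the statistical cost of not knowing how far each source is from the target. Closest to our benchmark is $Q$-aggregation (Dai et al., 2012; Bellec, 2018), which matches the best of finitely many linear estimators at a cost logarithmic in their number. That cost is constant for ordered smoothers (Bellec and Yang, 2020). The family (1) is not ordered, however, and a grid for it has size exponential in $k$. We know of no published polynomial-time oracle inequality for (1), and of no computational lower bound.

In this paper we supply both, and their leading terms agree. We first construct a polynomial-time estimator whose excess MSE over the oracle is at most $t+C(\sqrt{kvt}+kv)$, with $t$ and $v$ as in the abstract. It needs no condition on the designs or on the heterogeneity. It combines a convex relaxation of James–Stein shrinkage toward an unknown point with cross-fitting, a device used for shrinkage targets by Ignatiadis and Wager (2019).

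We then show that the term $t$ is unavoidable in polynomial time if noisy sparse parities are hard to learn. The bound covers all estimators, whether or not they have the form (1). The hard panels have one small group, and they separate efficient from inefficient estimators when $p$ grows like $k^\alpha$ with $\alpha>1$. The outer structure of the reduction is due to Klivans and Kothari (2014) and Goel et al. (2019). The new step shows that the Kullback–Leibler centroid can compute a parity, even when the groups have almost identical Gram matrices. In this regime, the worst-case price of polynomial time is one group's MSE.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 constructs the hard panels, and Section 5 concludes. Proofs are in the appendices.

## 2 The cross-fitted centroid estimator

### 2.1 Model and benchmark

There are $k\ge2$ independent groups with $Y_j\sim\mathcal N(X_j\beta_j,\sigma_j^2I_{n_j})$. Each $X_j$ has full column rank $p$ and each $\sigma_j^2$ is known. The MLEs $\tilde\beta_j\sim\mathcal N(\beta_j,V_j)$, with $V_j=\sigma_j^2(X_j'X_j)^{-1}$, are sufficient. We therefore take an estimator to be a possibly randomized function of $(\tilde\beta_j,V_j)_{j}$. Write

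$$
t_j=\operatorname{tr}V_j,\qquad t=\max_jt_j,\qquad v=\max_j\|V_j\|_{\rm op},\qquad \Gamma_j=X_j'X_j/n_j .
$$

Let $\mathsf{MSE}(\hat\beta)=\mathsf E\sum_j\|\hat\beta_j-\beta_j\|^2$ and $R^\star=\inf_\pi\mathsf{MSE}\{\hat\beta(\pi)\}$, with $\hat\beta(0)=\tilde\beta$. The *regret* of $\hat\beta$ is $\mathsf{MSE}(\hat\beta)-R^\star$. The letter $C$ denotes absolute constants.

Running time counts arithmetic operations, square roots and comparisons on real numbers, and draws of uniform or normal variables. An estimator is *polynomial-time* if this count is bounded by a polynomial in $k$, $p$ and $\log(2+E)$. Here $E$ is the largest absolute entry of the $\tilde\beta_j$, $V_j$ and $V_j^{-1}$.

Our estimator competes with a stronger oracle, whose centroid is any fixed point. Define

$$
F_j(\theta)=\min_c\{(1-c)^2t_j+c^2\|\beta_j-\theta\|^2\}=\frac{t_j\|\beta_j-\theta\|^2}{t_j+\|\beta_j-\theta\|^2},\qquad F^\star=\inf_\theta\sum_jF_j(\theta).
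$$

Appendix B shows that $F^\star\le R^\star$.

### 2.2 Estimation with a centroid in a known subspace

Rescale so that $V_j\preceq I$ for all $j$, and write $y_j=\tilde\beta_j$. Suppose first that the centroid is sought in a given linear subspace $\mathcal W$, with orthogonal projection $P$. A James–Stein rule with target $\theta\in\mathcal W$ returns $y_j-u_j$, where

$$
u_j=a_j(y_j-\theta),\qquad a_j=t_j/(1+\|y_j-\theta\|^2).
$$

We treat $U_j=(u_j,a_j)\in\mathbb R^{p+1}$ as free variables and set $U=(U_1,\dots,U_k)$. For $j,l\in\{1,\dots,k\}$, define

$$
\begin{aligned}
\nu_j&=t_ja_j-\|U_j\|^2, & \rho_{jl}^2&=\|y_j-Py_l\|^2+t_j,\\
M_{jl}&=a_j(y_j-Py_l)-u_j, & \tau_{jl}&=\|M_{jl}\|^2+134\,\nu_j-2(\rho_{jl}/t_j)^2\nu_j^2 .
\end{aligned}
$$

Let $M_l(U)$ be the matrix with rows $M_{1l}',\dots,M_{kl}'$.

A James–Stein rule has two nonconvex properties: every $\nu_j$ is zero, and $M_l$ has rank at most one. We relax them together. With $\|\cdot\|_*$ the nuclear norm, let

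$$
\mathcal C_l=\Big\{U:\ \nu_j\ge0,\ \ \rho_{jl}^2a_j\le9t_j,\ \ M_{jl}\in\mathcal W\ \text{ for all }j;\quad \|M_l\|_*^2\le\sum_j\tau_{jl}\Big\}.
\tag{2}
$$

The last constraint lets $M_l$ depart from rank one only to the extent that the $\nu_j$ are positive. The quartic term in $\tau_{jl}$ makes the set convex.

Let $\mathcal C$ be the convex hull of $\mathcal C_1\cup\dots\cup\mathcal C_k$. We estimate $\beta_j$ by $y_j-\hat u_j$, where $\hat U$ minimizes over $\mathcal C$ the function

$$
\Phi(U)=\|U\|^2-2\sum_jt_ja_j+\frac12\sum_j\nu_j=\frac12\|U\|^2-\frac32\sum_jt_ja_j .
\tag{3}
$$

The first two terms play the role of SURE, and the $\nu_j$ play the role of the $Q$-aggregation penalty.

### 2.3 Estimation with an unrestricted centroid

Assign the groups independently and uniformly to $r\ge2$ folds. For each fold, let $\mathcal W$ be the span of the MLEs outside the fold, and apply Section 2.2 to the groups inside it. We call the result the *cross-fitted estimator* $\hat\beta_{\sf CF}$. Each subspace has dimension at most $k$ and is independent of the noise in its fold.

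## 3 Theoretical support

We begin with the guarantee for a known subspace.

**Proposition 1.** *Let $k\ge1$, let $V_j\preceq I$ for all $j$, and let $\mathcal W$ be a fixed subspace of dimension $d$. The estimator of Section 2.2 has MSE at most*

$$
\inf_{\theta\in\mathcal W}\sum_jF_j(\theta)+C(k+d).
$$

*An approximation with the same guarantee is computable in polynomial time.*

Cross-fitting removes the restriction on the centroid at a cost of about $t$.

**Theorem 1.** *For every design, every $\beta$ and every $r\ge2$,*

$$
\mathsf{MSE}(\hat\beta_{\sf CF})\le F^\star+\frac{r}{r-1}\,t+Crkv .
$$

*With $r=1+\lceil\sqrt{t/(kv)}\,\rceil$, the estimator is polynomial-time and*

$$
\mathsf{MSE}(\hat\beta_{\sf CF})\le R^\star+t+C\big(\sqrt{kvt}+kv\big).
$$

To show that $t$ cannot be reduced, we use the following problem. An unknown set $S\subset\{1,\dots,n\}$ has $s$ elements. An *example* consists of a uniform vector $x\in\{\pm1\}^n$ and a label $\ell$. The label is $\prod_{j\in S}x_j$, with its sign flipped independently with probability $\eta$.

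**Assumption 1.** *For every $\eta\in(0,1/2)$ and $A>0$ there is an $s$ for which no randomized algorithm with running time $O(n^A)$ recovers every $S$ from independent examples with probability at least $2/3$ for all large $n$.*

This follows from the usual conjecture that time $n^{\Omega(s)}$ is necessary (Goel et al., 2019, Assumption 1), read in our model of computation. The algorithm of Valiant (2015) takes time about $n^{0.8s}$.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\epsilon\in(0,1)$, $\alpha>0$ and a polynomial-time estimator $\hat\beta$. There is a sequence of panels with $k\to\infty$, $p/k^\alpha\to1$, $v=1$ and $t\asymp p$ in which*

$$
R^\star\le\epsilon t\qquad\text{and}\qquad \mathsf{MSE}(\hat\beta)\ge(1-\epsilon)\,\mathsf{MSE}(\tilde\beta)\ge(1-\epsilon)t .
$$

*The error variances are equal. One group, labelled $0$, is smaller than each of the others by the factor $(k-1)^2$, and*

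$$
(1-\epsilon)\Gamma_0\preceq\Gamma_j\preceq(1+\epsilon)\Gamma_0\quad\text{for all } j .
$$

*The entries of $\beta$ and the condition number of $\Gamma_0$ are bounded along the sequence. These bounds, and the constants in $t\asymp p$, depend on $\epsilon$, $\alpha$ and $\hat\beta$.*

The theorem applies in particular to (1) when $\pi$ is found by polynomially many steps of a numerical search on SURE or on the surrogate of Davis and Hector (2026). It does not conflict with their theorems, whose weights depend on $\beta$.

The covariates in Theorem 2 may be strongly collinear. Davis and Hector (2026) recommend standardizing covariates within groups, so it is natural to ask whether well-behaved designs remove the obstacle. They do not.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\epsilon$, $\alpha$ and $\hat\beta$ as in Theorem 2. There are a constant $c>0$, depending on these, and a sequence of panels with $k\to\infty$, $p/k^\alpha\to1$, $v=1$ and $t=p$, in which $\hat\beta$ has regret at least $ct$. Error variances and sample sizes are as in Theorem 2. The entries of $\beta$ are bounded, and every $\Gamma_j$ is a correlation matrix with eigenvalues in $[1-\epsilon,1+\epsilon]$.*

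The next proposition places no limit on running time. Its first part is a routine adaptation of Bellec (2018), included to show that the obstacle is computational.

**Proposition 2.**

*(i) Suppose $\|\beta\|^2\le Lv$ and $V_j\succeq(v/L)I$ for all $j$, where $L\ge2$ is known. Then aggregation over a grid of weights has regret at most $Ckv\log(kpL)$.*

*(ii) There is an absolute $c>0$ such that, for every $k\ge2$ and $p$, some design forces every estimator to have regret at least $ckv$ at some $\beta$.*

Since $t\le pv$, part (ii) shows that Theorem 1 has the optimal worst-case order $kv$ when $p\le k$. When $t$ is polynomially larger than $kv$, we obtain the exact constant.

**Corollary 1.** *Fix $\alpha>1$. Let $\mathcal P_k$ consist of the panels with $k$ groups, $t\ge k^\alpha v$ and $p\le k^{3\alpha}$ that satisfy the conditions of Proposition 2(i) with $L=k^{3\alpha}$. Under Assumption 1,*

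$$
\inf_{\hat\beta\ \text{polynomial-time}}\ \limsup_{k\to\infty}\ \sup_{\mathcal P_k}\ \frac{\mathsf{MSE}(\hat\beta)-R^\star}{t}=1 .
$$

*Without the limit on running time, the supremum can be made at most $O(k^{1-\alpha}\log k)$.*

## 4 Panels that hide a parity

If the $V_j$ are proportional, the centroid in (1) lies in the convex hull of the MLEs. Otherwise it is a matrix-weighted average and can leave that hull (Chamberlain and Leamer, 1976). We exploit its nonlinear dependence on the designs.

A *template* consists of the following objects, none depending on $n$:

- integers $N$ and $D$, and a vector $b\in\mathbb R^D$;
- a $D\times D$ matrix $G_0\succeq I$ and a unit vector $e$ with $G_0e=e$;
- positive definite $D\times D$ matrices $G(x)$ for $x\in\{\pm1\}^N$;
- a linear function $\varphi(\ell,\omega)$ of $\ell\in\{\pm1\}^N$ and $\omega\in[-1,1]$, with values in $[-\lambda,\lambda]$.

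The panel has $k=n+1$ groups, labelled $0,\dots,n$. Its covariates form $m=\lceil n^\alpha/D\rceil$ blocks of size $D$, and the Gram matrices are block diagonal.

Each block uses $N$ examples and an independent uniform $\omega$. Let $\ell\in\{\pm1\}^N$ collect the labels of these examples, and let $x_j\in\{\pm1\}^N$ collect their $j$th coordinates. Within the block, set

$$
\Gamma_0=G_0,\quad \beta_0=\varphi(\ell,\omega)\,e;\qquad\quad \Gamma_j=G(x_j),\quad\beta_j=G(x_j)^{-1}b\quad(1\le j\le n).
\tag{4}
$$

Take $\sigma_j^2=n_0$ for all groups and $n_j=n^2n_0$ for $j\ge1$. Then $V_0=\Gamma_0^{-1}$ and $V_j=n^{-2}\Gamma_j^{-1}$.

The designs of the large groups store the inputs, and the coefficients of the small group store the labels. Pooling the groups in $S$ produces, in each block, the point

$$
\vartheta=\bar G^{-1}b,\qquad \bar G=\frac1s\sum_{j\in S}G(x_j).
$$

Matrix inversion creates an interaction among all $s$ signs, so $\vartheta$ carries information about the label.

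Two numbers summarize a template. The first is $\psi_1=\mathsf E\|\varphi e-\vartheta\|^2$, computed for noisy parity examples. The second is $\psi_0=\mathsf E\operatorname{var}(\varphi\mid\varphi+Z)$, computed for independent uniform labels and an independent $Z\sim\mathcal N(0,1)$. The oracle pays about $\psi_1$ per block. An estimator that cannot distinguish the labels from random ones must pay about $\psi_0$.

**Lemma 1.** *Suppose Assumption 1 holds. Fix $\eta\in(0,1/2)$, $\alpha>0$ and a polynomial-time estimator $\hat\beta$. There is an $s$ such that, for every template and every $\delta>0$, infinitely many $n$ admit a panel of the form (4) with*

$$
R^\star\le(\psi_1+\delta)m\qquad\text{and}\qquad\mathsf{MSE}(\hat\beta)>(\psi_0-\delta)m .
$$

For Theorem 3 we take $G(x)$ to be a $2\times2$ correlation matrix with correlation $\epsilon x$, which gives $\psi_1<\psi_0$. For Theorem 2 we use larger blocks in which $e'\vartheta$ reproduces several parities exactly. This drives $\psi_1$ toward $0$ and $\psi_0$ toward $1$.

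## 5 Conclusion

The oracle guarantee of heterogeneity-adaptive shrinkage can be made feasible, for all designs and coefficients, at a cost of one group's MSE plus $C(\sqrt{kvt}+kv)$. Under Assumption 1, no polynomial-time method can remove a fixed fraction of the first cost in the worst case, even though exhaustive search can.

The results have limits. The hard panels are unbalanced, and the regret they force exceeds the statistical cost only when there are many more covariates than groups. The cross-fitted estimator has large constants, and we have not studied it numerically. Whether the term $\sqrt{kvt}$ is necessary, and what polynomial time costs in balanced panels, remain open.

## References

Baltagi, B. H., Griffin, J. M., and Xiong, W. (2000). To pool or not to pool: Homogeneous versus heterogeneous estimators applied to cigarette demand. *Review of Economics and Statistics*, 82:117–126.

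Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46:30–59.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*. arXiv:1905.12517.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society B*, 38:73–84.

Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40:1878–1905.

Davis, E. M. and Hector, E. C. (2026). Heterogeneity-adaptive shrinkage estimation and inference for linear panel models. arXiv:2603.10918.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics*, 51:2015–2039.

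Goel, S., Karmalkar, S., and Klivans, A. (2019). Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. *NeurIPS*. arXiv:1911.01462.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86:1001–1006.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Ignatiadis, N. and Wager, S. (2019). Covariate-powered empirical Bayes estimation. *NeurIPS*.

Jing, W., Chen, X., Duan, Y., Wang, K., and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Klivans, A. and Kothari, P. (2014). Embedding hard learning problems into Gaussian space. *APPROX/RANDOM*.

Kwon, S. (2026). Optimal shrinkage estimation of fixed effects in linear panel data models. *Econometrica*, 94:663–677.

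Maddala, G. S., Trost, R. P., Li, H., and Joutz, F. (1997). Estimation of short-run and long-run elasticities of energy demand from panel data using shrinkage estimators. *Journal of Business & Economic Statistics*, 15:90–100.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2).

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, R. and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Xie, X., Kou, S. C., and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. *Journal of the American Statistical Association*, 107:1465–1479.

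## A Proof of Proposition 1

Write $\xi_j=y_j-\beta_j$, and let $\Xi$ be the matrix with rows $\xi_j'$.

**Step 1: convexity.** Fix $j,l$ and put $\kappa=\rho_{jl}/t_j$. The constraints $\nu_j\ge0$ and $\rho_{jl}^2a_j\le9t_j$ define a compact convex set, on which $\kappa\|U_j\|\le3$ and $\kappa^2\nu_j\le9$. In particular,

$$
116\,\nu_j\le\tau_{jl}-\|M_{jl}\|^2\le134\,\nu_j .
\tag{5}
$$

Differentiate along a line in this set, using dots for derivatives. Since $t_j\dot a_j=\dot\nu_j+2\langle U_j,\dot U_j\rangle$,

$$
\|\dot M_{jl}\|\le\rho_{jl}|\dot a_j|+\|\dot U_j\|\le\kappa|\dot\nu_j|+7\|\dot U_j\| .
$$

Since $\ddot\nu_j=-2\|\dot U_j\|^2$,

$$
\ddot\tau_{jl}=2\|\dot M_{jl}\|^2-4\kappa^2\dot\nu_j^2-2(134-4\kappa^2\nu_j)\|\dot U_j\|^2\le(196-196)\|\dot U_j\|^2=0 .
$$

Thus $\tau_{jl}$ is concave there. As $M_l$ is linear in $U$, the set $\mathcal C_l$ is compact and convex.

**Step 2: a feasible competitor.** Fix $\theta\in\mathcal W$ and let $h_j=1+\|y_j-\theta\|^2$. Define $U^*$ by

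$$
a_j^*=(t_j/h_j)\,\mathbf 1\{t_j\le2h_j\},\qquad u_j^*=a_j^*(y_j-\theta).
$$

Then $\nu_j(U^*)=0$. For every $l$, the matrix $M_l(U^*)$ has rows $a_j^*(\theta-Py_l)'$, so it has rank at most one and its rows lie in $\mathcal W$.

Choose $l$ to minimize $\|Py_l-\theta\|$. Then

$$
\|y_j-Py_l\|\le\|y_j-\theta\|+\|Py_j-\theta\|\le2\|y_j-\theta\| .
$$

Hence $\rho_{jl}^2\le6h_j$ whenever $a_j^*>0$, and so $U^*\in\mathcal C_l$.

Let $\mathcal L_j(U)=\|\xi_j-u_j\|^2+a_j^2$ and $\mathcal L=\sum_j\mathcal L_j$. This bounds the loss from above. Consider first the rule $U^\circ$ defined like $U^*$ but without the indicator. Stein's identity and $V_j\preceq I$ give $\mathsf E\langle\xi_j,u_j^\circ\rangle\ge(t_j^2-2t_j)\mathsf Eh_j^{-1}$. Since $\|U_j^\circ\|^2=t_j^2/h_j$,

$$
\mathsf E\mathcal L_j(U^\circ)\le t_j-t_j(t_j-4)\,\mathsf Eh_j^{-1}.
$$

If $t_j<4$, this is at most $7$. If $t_j\ge4$, Jensen's inequality gives $\mathsf Eh_j^{-1}\ge(1+t_j+\|\beta_j-\theta\|^2)^{-1}$, and the bound is at most $F_j(\theta)+5$.

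The indicator adds at most $\mathsf E\|\xi_j\|^2\mathbf 1\{2h_j<t_j\}$. The eigenvalues of $V_j$ lie in $[0,1]$, so

$$
\mathsf Ee^{-\|y_j-\theta\|^2/2}\le\det(I+V_j)^{-1/2}\le2^{-t_j/2}.
$$

Markov's inequality gives $\Pr(2h_j<t_j)\le e^{-t_j/11}$. Since $\mathsf E\|\xi_j\|^4\le3t_j^2$, the addition is at most $\sqrt3\,t_je^{-t_j/22}\le C$. Therefore

$$
\mathsf E\mathcal L(U^*)\le\sum_jF_j(\theta)+Ck .
\tag{6}
$$

**Step 3: a basic inequality.** Define

$$
Z(U)=\sum_j(t_ja_j-\langle\xi_j,u_j\rangle),\qquad 
\Delta_j=\|U_j-U_j^*\|^2+\nu_j=t_ja_j+t_ja_j^*-2\langle U_j,U_j^*\rangle ,
$$

and let $\Delta=\sum_j\Delta_j$. Both $Z$ and $\Delta$ are affine in $U$, and

$$
\mathcal L=\sum_j\|\xi_j\|^2+\Phi-\frac12\sum_j\nu_j+2Z .
$$

Strong convexity gives $\Phi(\hat U)\le\Phi(U^*)-\frac12\|\hat U-U^*\|^2$. Hence

$$
\mathcal L(\hat U)-\mathcal L(U^*)\le2Z(\hat U-U^*)-\tfrac12\Delta(\hat U)\le\max_l\max_{U\in\mathcal C_l}\big\{2Z(U-U^*)-\tfrac12\Delta(U)\big\}.
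\tag{7}
$$

The last step holds because an affine function has the same maximum on a set and on its convex hull.

**Step 4: the noise term.** Fix any $l$ and $U\in\mathcal C_l$. Put $q_j=\sqrt{t_ja_j}$ and $q_j^*=\|U_j^*\|=\sqrt{t_ja_j^*}$. Then

$$
\|U_j\|\le q_j\le3t_j/\rho_{jl},\qquad \Delta_j\ge(q_j-q_j^*)^2 .
$$

Let $J=\{j:q_j^*>6t_j/\rho_{jl}\}$. Obtain $U^\dagger$ from $U^*$ by setting the components in $J$ to zero. We claim that, for all $j$,

$$
\|U_j-U_j^\dagger\|\le\sqrt{\Delta_j},\qquad\rho_{jl}|a_j-a_j^\dagger|\le9\sqrt{\Delta_j}.
\tag{8}
$$

For $j\notin J$, the first bound is immediate, and the second follows from $t_j|a_j-a_j^*|=|q_j-q_j^*|(q_j+q_j^*)$. For $j\in J$ we have $q_j<q_j^*/2$, so $q_j\le\sqrt{\Delta_j}$ and $q_j^*\le2\sqrt{\Delta_j}$. Also $\rho_{jl}a_j\le3q_j$. This proves (8).

Write $M=M_l(U)$ and $M^\dagger=M_l(U^\dagger)$. By (8), $\|M-M^\dagger\|_F\le10\sqrt\Delta$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $M$. By (2) and (5),

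$$
\Big(\sum_{i\ge2}\varsigma_i\Big)^2\le\sum_{i\ne i'}\varsigma_i\varsigma_{i'}=\|M\|_*^2-\|M\|_F^2\le134\,\Delta .
$$

So $M$ is within $12\sqrt\Delta$, in nuclear norm, of a matrix of rank at most one. That matrix differs from $M^\dagger$ by a matrix of rank at most two. Therefore

$$
\|M-M^\dagger\|_*\le\sqrt2\,(10+12)\sqrt\Delta+12\sqrt\Delta\le44\sqrt\Delta .
$$

For $z\in\mathbb R^p$, define

$$
\zeta_j(z)=\frac{t_j-\langle\xi_j,y_j-z\rangle}{(\|y_j-z\|^2+t_j)^{1/2}} .
$$

The rows of $M-M^\dagger$ lie in $\mathcal W$, so

$$
Z(U-U^*)=\sum_j(a_j-a_j^\dagger)\rho_{jl}\,\zeta_j(Py_l)+\langle\Xi P,M-M^\dagger\rangle-\sum_{j\in J}a_j^*(\|y_j-\theta\|^2+t_j)^{1/2}\zeta_j(\theta).
$$

In the last sum, the coefficient of $\zeta_j(\theta)$ is at most $a_j^*\sqrt{3h_j}=\sqrt3\,q_j^*\le4\sqrt{\Delta_j}$. Cauchy–Schwarz and the duality of the operator and nuclear norms give $Z(U-U^*)\le\Omega\sqrt\Delta$, where

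$$
\Omega=9\max_l\Big\{\sum_j\zeta_j(Py_l)^2\Big\}^{1/2}+44\,\|\Xi P\|_{\rm op}+4\Big\{\sum_j\zeta_j(\theta)^2\Big\}^{1/2}.
$$

The right side of (7) is thus at most $2\Omega^2$.

**Step 5: moments.** Let $f$ be a unit vector parallel to $\beta_j-z$, chosen arbitrarily if $\beta_j=z$. Put $g=\langle\xi_j,f\rangle$ and $w=\|\xi_j-gf\|$. Then

$$
\langle\xi_j,y_j-z\rangle=g\langle f,y_j-z\rangle+w^2,\qquad \|y_j-z\|^2=\langle f,y_j-z\rangle^2+w^2 .
$$

It follows that

$$
|\zeta_j(z)|\le|g|+\sqrt2\,|w-\sqrt{t_j}|\le3|g|+2\big|\,\|\xi_j\|-\sqrt{t_j}\,\big| .
\tag{9}
$$

The last term does not involve $z$, and $\mathsf E(\|\xi_j\|-\sqrt{t_j})^2\le\operatorname{var}(\|\xi_j\|^2)/t_j\le2$. In particular, $\mathsf E\zeta_j(z)^2\le C$ for fixed $z$.

Now take $z=Py_l$ and call the resulting variable $g_{jl}$. Given $y_l$, the $g_{jl}$ with $j\ne l$ are independent centered normals with variance at most one. So $\mathsf E\exp(\frac14\sum_{j\ne l}g_{jl}^2)\le2^{k/2}$, and

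$$
\mathsf E\max_l\sum_{j\ne l}g_{jl}^2\le4\log(k2^{k/2})\le3k .
$$

For $j=l$, note that $\operatorname{tr}(PV_l)\le\min(d,t_l)$. Hence $|\zeta_l(Py_l)|\le\sqrt d+|\zeta_l^\perp|$, where $\zeta_l^\perp$ is the statistic $\zeta_l(0)$ formed from the projected observation $(I-P)y_l$, and is zero if $P=I$. By (9), $\mathsf E\max_l(\zeta_l^\perp)^2\le Ck$.

Finally, express $\Xi P$ in an orthonormal basis of $\mathcal W$. Adding independent centered Gaussian noise turns it into a $k\times d$ standard Gaussian matrix. By Jensen's inequality, this can only increase the expected squared operator norm. For the standard Gaussian matrix that expectation is at most $C(k+d)$ (Vershynin, 2018, Theorem 4.4.5).

Altogether $\mathsf E\Omega^2\le C(k+d)$. With (6) and (7), this proves the MSE bound.

**Step 6: computation.** Every $\mathcal C_l$ lies in the linear space $\{U:(I-P)u_j=a_j(I-P)y_j\text{ for all }j\}$ and satisfies $\|U_j\|\le t_j$. Consider the point $U_j=\delta\,((I-P)y_j,1)$. Within distance $\delta^2$ of it, $\nu_j=\delta t_j+O(\delta^2)$ and $\|M_l\|_*^2=O(\delta^2)$, with constants polynomial in $k$, $p$ and $2+E$. By (5), $\mathcal C_l$ contains a relative ball of radius $\delta^2$ about this point once $\delta$ is inverse-polynomially small in those quantities.

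Testing membership requires only approximate singular values. The ellipsoid method therefore optimizes linear functions over each $\mathcal C_l$, and hence over $\mathcal C$. It then also approximates the minimizer of the strongly convex function (3), to any inverse-polynomial accuracy, in polynomial time (Grötschel et al., 1988, Chapter 4). The MSE is at most $Ckp$, so an error of $1/(kp)$ in $\hat U$ changes it by at most $C$. ∎

## B Proof of Theorem 1

Rescale so that $v=1$. In the algorithm, any upper bound on $v$ within a factor of two may be used, which changes only $C$.

**The benchmark.** For $\pi\ne0$, let $H=(\sum_l\pi_lV_l^{-1})^{-1}$ and $\theta=\mathsf E\hat\theta(\pi)$. Then $\mathsf E\langle\xi_j,\hat\theta(\pi)-\theta\rangle=\pi_j\operatorname{tr}H\ge0$. Expanding the square gives

$$
\mathsf E\|\hat\beta_j(\pi)-\beta_j\|^2\ge(1-\pi_j)^2t_j+\pi_j^2\|\beta_j-\theta\|^2\ge F_j(\theta).
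$$

For $\pi=0$, use $t_j\ge F_j(\theta)$. Thus $R^\star\ge F^\star$.

**A leave-one-out bound.** Fix any $\theta$ and let $c_j=t_j/(t_j+\|\beta_j-\theta\|^2)$, which attains the minimum in $F_j(\theta)$. For a set $O$ of groups, put

$$
\bar y_O=\sum_{l\in O}c_l^2y_l\Big/\sum_{l\in O}c_l^2,\qquad \bar y_\emptyset=0 .
$$

We claim that

$$
\sum_{j\in O}\mathsf EF_j(\bar y_{O\setminus\{j\}})\le\sum_{j\in O}F_j(\theta)+t .
\tag{10}
$$

This is clear if $|O|\le1$. Otherwise, let $w_j=c_j^2/\sum_{l\in O}c_l^2$. The estimator $(1-c_j)y_j+c_j\bar y_O$ is a convex combination of $y_j$ and the independent vector $\bar y_{O\setminus\{j\}}$. Its MSE is therefore at least $\mathsf EF_j(\bar y_{O\setminus\{j\}})$. Summed over $O$, these MSEs equal

$$
\sum_{j\in O}\big\{(1-c_j)^2t_j+c_j^2\|\beta_j-\mathsf E\bar y_O\|^2\big\}+\sum_{j\in O}w_jt_j(2c_j-c_j^2).
$$

The point $\mathsf E\bar y_O$ minimizes $z\mapsto\sum_{j\in O}c_j^2\|\beta_j-z\|^2$, so the first sum is at most $\sum_{j\in O}F_j(\theta)$. The second is at most $t$. This proves (10).

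**Cross-fitting.** Let $O_j$ be the set of groups outside the fold of $j$. For each fold, condition on the assignment and on the outside data, and apply Proposition 1 with the target $\bar y_{O_j}$. This target lies in that fold's subspace, so

$$
\mathsf{MSE}(\hat\beta_{\sf CF})\le\sum_j\mathsf EF_j(\bar y_{O_j})+Crk .
$$

Let $O$ contain each group independently with probability $1-1/r$. Given $j\in O$, the set $O\setminus\{j\}$ has the same law as $O_j$. By (10),

$$
\sum_j\mathsf EF_j(\bar y_{O_j})=\frac r{r-1}\,\mathsf E\sum_{j\in O}F_j(\bar y_{O\setminus\{j\}})\le\sum_jF_j(\theta)+\frac r{r-1}\,t .
$$

Take the infimum over $\theta$. The stated choice of $r$ satisfies $t/(r-1)\le\sqrt{kt}$ and $rk\le2k+\sqrt{kt}$, which gives the second bound. ∎

## C Proof of Lemma 1

Constants in $O(\cdot)$ may depend on $s$, $\delta$ and the template.

**The oracle.** Take $\pi_0=1$, $\pi_j=1/n$ for $j\in S$, and $\pi_j=0$ otherwise. In one block, write $\tilde\beta_j=G(x_j)^{-1}b+n^{-1}G(x_j)^{-1/2}g_j$ for $j\ge1$, with $g_j$ standard normal. Substitution in (1) gives

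$$
\hat\theta(\pi)-\vartheta=(G_0+ns\bar G)^{-1}\Big\{G_0(\tilde\beta_0-\vartheta)+\sum_{j\in S}G(x_j)^{1/2}g_j\Big\}.
$$

This has root mean square $O(1/n)$. Group $0$ therefore contributes at most $\|\varphi e-\vartheta\|^2+O(1/n)$ to the MSE in this block. Each other group contributes $O(n^{-2})$. Hence

$$
R^\star\le\sum_{\rm blocks}\|\varphi e-\vartheta\|^2+O(m/n).
$$

For noisy parity examples, the summands are independent and bounded, with mean $\psi_1$. So $R^\star\le(\psi_1+\delta)m$ with probability tending to one, uniformly in $S$.

**Recovering $S$.** Suppose the conclusion fails for a given $s$, template and $\delta$. Then, for all large $n$, every panel (4) with $R^\star\le(\psi_1+\delta)m$ has $\mathsf{MSE}(\hat\beta)\le(\psi_0-\delta)m$. We test whether $j\in S$ as follows.

1. Draw $mN$ examples, and replace their $j$th coordinates by fresh uniform signs.
2. Build the panel (4) and simulate its MLEs.
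3. Run $\hat\beta$. If an entry of a simulated MLE exceeds $n$ in absolute value, use the estimate $0$ instead. This event has probability $o(1)$.
4. In each block, clip $e'\hat\beta_0$ to $[-\lambda,\lambda]$ and compute its squared distance from $\varphi$. Let $\Lambda\in[0,4\lambda^2]$ be the average over blocks.

If $j\notin S$, the modified examples are still noisy parity examples. Clipping reduces the error, so $\mathsf E\Lambda\le\psi_0-\delta+o(1)$.

If $j\in S$, the labels are independent, uniform, and independent of all the modified inputs. The designs and the MLEs of groups $1,\dots,n$ then carry no information about them. Because $G_0e=e$, the data bear on a block's $\varphi$ only through $e'\tilde\beta_0=\varphi+Z$. Hence $\mathsf E\Lambda\ge\psi_0$.

Average $O(\log n)$ independent copies of $\Lambda$ and compare the result with $\psi_0-\delta/2$. By Hoeffding's inequality, this decides whether $j\in S$ with error probability at most $1/(3n)$. Repeating for every $j$ recovers $S$ with probability at least $2/3$.

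We have $k=n+1$, $p=O(n^\alpha)$ and $E=O(n^2)$. The total time is therefore $O(n^A)$, where $A$ depends only on $\alpha$ and $\hat\beta$, and not on $s$, $\delta$ or the template. For the $s$ that Assumption 1 supplies for this $\eta$ and $A$, we have a contradiction. ∎

## D Proof of Theorem 2

**The labels.** Take

$$
\varphi=\lambda\Big(\sum_{h=1}^N2^{-h}\ell^{(h)}+2^{-N}\omega\Big),
$$

where $\ell^{(h)}$ is the label of the block's $h$th example. For uniform labels, $\varphi$ is uniform on $[-\lambda,\lambda]$. Given $\varphi+Z=y$, it is a $\mathcal N(y,1)$ variable truncated to that interval.

As $\lambda\to\infty$, this conditional variance tends to one uniformly on $|y|\le\lambda-\sqrt\lambda$, an event whose probability tends to one. Choose $\lambda$ so that $\psi_0\ge1-\epsilon/4$. Then choose $N$ and $\eta$ so that $\lambda^2(2\sqrt\eta+2^{-N})^2\le\epsilon/4$. Finally, take $s$ from Lemma 1.

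**Interpolating the parity.** For example $h$, let $\bar x^{(h)}$ be the average and $\chi^{(h)}$ the product of its coordinates in $S$. The average takes $s+1$ values in $[-1,1]$ and determines the product.

Put $\epsilon_i=\epsilon i/(s+1)$ for $i=1,\dots,s+1$. A nontrivial linear combination of the functions $z\mapsto(1+\epsilon_iz)^{-1}$ is a nonzero rational function whose numerator has degree at most $s$. It cannot vanish at $s+1$ points. Hence there are constants $c_i$ with

$$
\sum_{i=1}^{s+1}\frac{c_i}{1+\epsilon_i\bar x^{(h)}}=\chi^{(h)}\quad\text{identically}.
\tag{11}
$$

**The template.** Let $D=N(s+1)$ and index the coordinates of a block by pairs $(h,i)$. Put $e=D^{-1/2}(1,\dots,1)'$ and $T=ee'+\gamma(I-ee')$, with $\gamma\in(0,1)$. Define

$$
G_0=T^{-2},\qquad G(x)=T^{-1}\operatorname{diag}\big(1+\epsilon_ix^{(h)}\big)\,T^{-1},\qquad b=T^{-1}\big(\lambda\sqrt D\,2^{-h}c_i\big)_{h,i}.
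$$

Then $(1-\epsilon)G_0\preceq G(x)\preceq(1+\epsilon)G_0$. Moreover $\vartheta=T\vartheta^\circ$, where

$$
\vartheta^\circ_{h,i}=\frac{\lambda\sqrt D\,2^{-h}c_i}{1+\epsilon_i\bar x^{(h)}}
$$

is bounded and does not depend on $\gamma$. By (11), $e'\vartheta=\lambda\sum_h2^{-h}\chi^{(h)}$. Minkowski's inequality gives

$$
\mathsf E(\varphi-e'\vartheta)^2\le\lambda^2(2\sqrt\eta+2^{-N})^2\le\epsilon/4 .
$$

The component of $\vartheta$ orthogonal to $e$ has norm at most $\gamma\|\vartheta^\circ\|$. Choose $\gamma$ so small that $\psi_1\le\epsilon/2$ and $(D-1)\gamma^2\le\epsilon/4$.

**Conclusion.** For large $n$ we have $v=1$, $t=m\{1+(D-1)\gamma^2\}$, and

$$
m\le t\le\mathsf{MSE}(\tilde\beta)\le(1+\epsilon/2)m .
$$

Lemma 1 with $\delta=\epsilon/4$ gives infinitely many panels with $R^\star\le\epsilon t$ and

$$
\mathsf{MSE}(\hat\beta)>(1-\epsilon/2)m\ge(1-\epsilon)\,\mathsf{MSE}(\tilde\beta).
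$$

The remaining properties hold because the template is fixed along the sequence. ∎

## E Proof of Theorem 3

Take $\eta=1/4$ and take $s$ from Lemma 1. Use the template with $N=1$, $D=2$, $G_0=I$ and

$$
e=\frac1{\sqrt2}\binom11,\qquad G(x)=\begin{pmatrix}1&\epsilon x\\ \epsilon x&1\end{pmatrix},\qquad b=b_0e,\qquad\varphi=\lambda\ell .
$$

Then $\vartheta=b_0he$, where $h=(1+\epsilon\bar x)^{-1}$ and $\bar x$ is the average of the coordinates in $S$. Writing $h=\int_0^\infty e^{-u(1+\epsilon\bar x)}\,du$ and using the independence of the signs,

$$
\mathsf E(\ell h)=\frac12\int_0^\infty e^{-u}\{-\sinh(u\epsilon/s)\}^s\,du\ne0 .
$$

Put $\kappa=\{\mathsf E(\ell h)\}^2/\mathsf Eh^2\in(0,1]$. Choose $\lambda^2=\kappa/4$ and $b_0=\lambda\,\mathsf E(\ell h)/\mathsf Eh^2$. Then $\psi_1=\lambda^2(1-\kappa)$.

For a uniform label, the posterior mean of $\varphi$ is $\lambda\tanh\{\lambda(\varphi+Z)\}$. Since $|\tanh z|\le|z|$,

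$$
\psi_0\ge\lambda^2-\lambda^4(1+\lambda^2)\ge\lambda^2(1-\kappa/2).
$$

So $\psi_0-\psi_1\ge\kappa^2/8$. Lemma 1 with $\delta=\kappa^2/32$ gives infinitely many panels with regret at least $\kappa^2m/16$. For large $n$ they have $v=1$ and $t=p=2m$, so $c=\kappa^2/32$ suffices. ∎

## F Proofs of Proposition 2 and Corollary 1

**Proposition 2(i).** Rescale so that $v=1$. Let $V$ and $\Pi$ be block diagonal with blocks $V_j$ and $\pi_jI_p$, and write $\hat\beta(\pi)=y-B_\pi y$. From (1),

$$
V^{-1/2}B_\pi V^{1/2}=\Pi^{1/2}(I-P_\pi)\Pi^{1/2},
$$

where $P_\pi$ is an orthogonal projection. This matrix is symmetric with eigenvalues in $[0,1]$.

With $H$ as in Appendix B, the derivative of the $j$th block of $B_\pi y$ with respect to $\pi_l$ is

$$
\big(\mathbf 1\{j=l\}I-\pi_jHV_l^{-1}\big)\{y_l-\hat\theta(\pi)\}.
$$

Since $\pi_jH\preceq V_j\preceq I$, its norm is at most $(kL)^C\|y\|$. A grid $\mathcal G$ of mesh $(kpL)^{-C}$ therefore contains a point $\pi^*$ whose MSE is at most $R^\star+1$. Its size satisfies $\log|\mathcal G|\le Ck\log(kpL)$.

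For probability vectors $w$ on $\mathcal G$, let $B_w=\sum_\pi w_\pi B_\pi$. Return $y-B_{\hat w}y$, where $\hat w$ minimizes

$$
\|B_wy\|^2-2\operatorname{tr}(B_wV)+\frac12\sum_\pi w_\pi\|(B_\pi-B_w)y\|^2 .
$$

The criterion is $\frac12\|B_wy\|^2$ plus an affine function of $w$. Put $D_\pi=B_{\pi^*}-B_\pi$. As in (7), the loss exceeds that of $\hat\beta(\pi^*)$ by at most

$$
\max_{\pi\in\mathcal G}\big\{2\langle\xi,D_\pi y\rangle-2\operatorname{tr}(D_\pi V)-\tfrac12\|D_\pi y\|^2\big\}.
$$

Write $\xi=V^{1/2}g$ and $V^{1/2}D_\pi y=f+Kg$, where $K=V^{1/2}D_\pi V^{1/2}$ has operator norm at most one. Since $V\preceq I$, the term in braces is at most

$$
W_\pi=-\tfrac12(\|f\|^2+\|K\|_F^2)+\langle g,(2I-K')f\rangle+g'K_1g-\operatorname{tr}K_1,
$$

where $K_1=K+K'-\frac12K'K$. We have $\|K_1\|_{\rm op}\le3$ and $\|K_1\|_F\le3\|K\|_F$. For $0<u\le1/12$, the Gaussian moment generating function gives

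$$
\log\mathsf Ee^{uW_\pi}\le(18u^2-u/2)(\|f\|^2+\|K\|_F^2).
$$

Taking $u=1/36$ yields $\mathsf E\max_\pi W_\pi\le36\log|\mathcal G|$.

**Proposition 2(ii).** Let $V_k=\delta I$ and $\beta_k=0$. For $j<k$, let $V_j=\operatorname{diag}(1,\delta,\dots,\delta)$ and $\beta_j=(Z_j,0,\dots,0)'$, with independent standard normal $Z_j$. Every estimator has average MSE at least $(k-1)/2$ under this prior.

Take $\pi_k=1$ and $\pi_j=(1+Z_j^2)^{-1}$. As $\delta\to0$, the centroid tends to zero in mean square, and $\mathsf{MSE}\{\hat\beta(\pi)\}\to\sum_{j<k}Z_j^2/(1+Z_j^2)$. Since $R^\star\le kp$, Fatou's lemma gives

$$
\limsup_{\delta\to0}\mathsf ER^\star\le(k-1)\,\mathsf E\{Z_1^2/(1+Z_1^2)\}.
$$

The last expectation is strictly below $1/2$ by Jensen's inequality. A sufficiently small $\delta$ proves the claim.

**Corollary 1.** On $\mathcal P_k$, Theorem 1 bounds the ratio by $1+O(k^{(1-\alpha)/2})$. Proposition 2(i) gives the bound for unrestricted running time.

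For the lower bound, apply Theorem 2 with exponent $2\alpha$. Its panels have $v=1$, $t\asymp p\sim k^{2\alpha}$, $\|\beta\|^2=O(k^{1+2\alpha})$ and $\|V_j^{-1}\|_{\rm op}=O(k^2)$. They therefore belong to $\mathcal P_k$ for large $k$. Their regret is at least $(1-2\epsilon)t$, and $\epsilon$ is arbitrary. ∎
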